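# A SHARP CHERNOFF BOUND ON THE CONVERGENCE OF SLIDING-WINDOW DENOISERS FOR FINITE-LEVEL IMAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A universal sliding-window denoiser is guaranteed to match the best rule that sees a window of a given size. Under squared error, we bound from below the gap between this benchmark and the loss attainable from the whole noisy image. The clean image is any stationary, non-i.i.d. field with finitely many gray levels. The channel is memoryless, with positive analytic densities whose pairwise products are linearly independent. This covers Gaussian and Rayleigh noise with any two levels, or with generic levels.

Let $\zeta$ be the largest Chernoff information between two levels. In two or more dimensions and for every $\eta>0$, the gap for a window of $m$ pixels exceeds $e^{-(\zeta+\eta)m}$ for infinitely many window sizes. The constant $\zeta$ cannot be lowered. A bound with some image-independent constant holds for all large windows. In one dimension the gap cannot decay superexponentially. For Gaussian and Rayleigh noise, these bounds fail whenever the condition on products does.

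*Index Terms*—Universal Denoising, Sliding Window Denoiser, Denoisability, Chernoff Information, Lower Bounds, Continuous Memoryless Channels.

## I. INTRODUCTION

Sivaramakrishnan and Weissman [1], [2], extending [3], [4], gave a sequence of denoisers for real-valued noisy data. The scheme of order $k$ asymptotically matches $D_k$, the loss of the best rule on a window of radius $k$. The optimal loss $D_\infty$ is approached by letting $k$ grow. Their experiment with Rayleigh noise improves with each enlargement of the context. This raises the question of how soon such improvements can die out.

Lower bounds in universal denoising, such as [5], concern the cost of learning the best rule of order $k$, and do not address $D_k-D_\infty$. That gap has been studied under models for the signal. For hidden Markov chains, smoothers forget exponentially fast [6], forgetting rates are Lyapunov exponents [7], and there are criteria for the observations to be Markov themselves [8]. Levin et al. [9] obtain a power law from a scale-invariant image model. Hu et al. [10] derive the adequacy of local denoisers from decay of conditional mutual information. We know of no lower bound on the gap that covers arbitrary stationary signals.

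In this paper we prove such bounds for all non-i.i.d. stationary signals with finitely many levels, under squared error and two conditions on the channel. The main result, Theorem 2, identifies the fastest possible exponential rate for images as the Chernoff information per pixel of the window. It needs no Markov, mixing or ergodicity assumption. One dimension behaves differently: the rate is always finite, but has no signal-independent limit. We also show that any rule that uses its context is beaten, on all large individual images with the given levels, by a single rule of twice the radius.

## II. PROBLEM SETTING AND NOTATION

Pixels are indexed by $\mathbb Z^d$ and take values in a finite set $\mathcal A\subset[a,b]$ with $|\mathcal A|\ge2$. Given the clean image $x$, the noisy pixels $Y_i$ are independent with densities $f_{x_i}$ on an open interval $I$. We assume:

- **A1.** Each $f_u$, $u\in\mathcal A$, is positive and real-analytic on $I$.
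- **A2.** The products $f_uf_v$, $u\le v$, are linearly independent.

A2 implies the usual invertibility condition, that the $f_u$ are linearly independent. It requires a rich output alphabet, and can never hold for a square channel matrix. Section V verifies it for specific channels.

Let $|i|$ be the maximum norm and $W_k=\{i:|i|\le k\}$, so that $|W_k|=(2k+1)^d$. A *rule of order $k$* is a measurable map $I^{W_k}\to[a,b]$. Let $X$ be a stationary $\mathcal A$-valued field with law $\mu$, and let $P$ be the law of $(X,Y)$. For finite $U$ put
$$g_U(y)=E[X_0\mid Y_U=y_U].$$
By Bayes' formula this function is analytic on $I^U$. Write $g_k=g_{W_k}$, $g_\infty=E[X_0\mid Y]$, and
$$D_k=E(X_0-g_k)^2,\qquad \Gamma_k=D_k-D_\infty .$$
Martingale convergence gives $\Gamma_k\to0$, and orthogonality gives
$$E(g_U-g_k)^2\le\Gamma_k\quad\text{whenever } U\supset W_k. \tag{1}$$

If the empirical window statistics of an individual image converge to those of $\mu$, its minimum expected sliding-window loss, the benchmark of [1], [2], converges to $D_k$. Thus $\Gamma_k$ is the amount by which the guarantee of order $k$ falls short of the optimum. Finally, define
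$$\zeta=\max_{u,v\in\mathcal A}\ \max_{0\le t\le1}\Big(-\log\int_I f_u^{1-t}f_v^{\,t}\Big)\in(0,\infty).$$

## III. CONSTRUCTION OF LONG-RANGE CORRELATIONS

We show that a posterior correlation between two pixels forces correlations at larger distances.

Fix a nondegenerate compact interval $B\subset I$ and $\kappa\in(0,1)$ with $\kappa\le f_u\le1/\kappa$ on $B$. The letter $C$ denotes constants that depend only on $\mathcal A$, the channel and $B$.

Under the law $\bar P$, we draw $X\sim\mu$ and then draw the $Y_i$ independently from $f_{X_i}$ conditioned on $B$. These conditional densities lie between two positive constants on $B$. The functions $g_U$ and all posteriors below are still those of the original model. We write $Y^l$ for $Y$ with its coordinate $l$ redrawn independently given $X$.

Given *weights* $w_i\in[\kappa,1/\kappa]^{\mathcal A}$, $i\in U$, let $\mu_w$ be $\mu$ reweighted by $\prod_i w_i(X_i)$ and normalized. Define
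$$c_w(i,j)=\max_{u,v}\big|\mu_w(X_i=u,X_j=v)-\mu_w(X_i=u)\,\mu_w(X_j=v)\big| .$$
For $y\in B^U$, the weights $w_i=f(y_i):=(f_u(y_i))_u$ give the posterior, and we then write $c_U(i,j)$. The weight $w_i\equiv1$ corresponds to not observing pixel $i$. Set
$$\ell_U(i,j)=-\bar E\log c_U(i,j)\in[0,\infty].$$

### III-A. Correlations Are Rarely Small

For a quadratic form $q$ on $\mathbb R^{\mathcal A}$, let $\|q\|=\max_{\|z\|_\infty\le1}|q(z)|$.

*Lemma 1:* There is $\gamma>0$ such that every nonzero quadratic form satisfies
$$\int_B|q(f(y))|^{-\gamma}\,dy\le C\|q\|^{-\gamma}. \tag{2}$$
Moreover, fix the weights outside $V\subset U$, and suppose that some weights on $V$ give $c_w(i,j)\ge s>0$. Then, with $w_l=f(y_l)$ for $l\in V$,
$$\int_{B^V}c_w(i,j)^{-\gamma}\,dy_V\le e^{C|V|}s^{-\gamma}. \tag{3}$$

*Proof:* For $\|q\|=1$, the function $h_q=q\circ f$ is analytic and, by A2, not identically zero. So every point of the compact set $\{\|q\|=1\}\times B$ has a neighborhood on which some derivative $h_q^{(p)}(y)$, $p\ge0$, is bounded away from zero.

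We use the sublevel set estimate [11]: if $p\ge1$ and $|h^{(p)}|\ge\beta$ on an interval, then $\{|h|\le t\}$ has measure at most $C_p(t/\beta)^{1/p}$ in that interval. A finite cover now gives $\gamma>0$ such that $\{y\in B:|h_q(y)|\le t\}$ has measure at most $Ct^{2\gamma}$, uniformly in $q$. This yields (2).

Let $w^*$ be the given weights on $V$, and choose $(u,v)$ attaining the maximum in $c_{w^*}(i,j)$. As a function of the weights on $V$, this covariance has the form $F/Z^2$. Here $Z\in[\kappa^{|V|},\kappa^{-|V|}]$ is the normalizing constant, and $F$ is a quadratic form in each $w_l$ separately. Apply (2) to one coordinate at a time, using $\|q\|\ge\kappa^2|q(w_l^*)|$. This gives $\int|F|^{-\gamma}\le e^{C|V|}|F(w^*)|^{-\gamma}$, and (3) follows. ∎

For $U\subset U'$, take $V=U'\setminus U$ and $w^*\equiv1$. Conditioning on $(X,Y_U)$ and using Jensen's inequality gives
$$\ell_{U'}(i,j)\le\ell_U(i,j)+C|U'\setminus U|. \tag{4}$$

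### III-B. A Triangle Inequality

In ferromagnets, two-point functions are supermultiplicative by Griffiths' inequality [12]. The next lemma is an analogue for an arbitrary prior, in which the noise at the middle pixel prevents cancellation. Averaging a negative fractional power over one random coordinate is a device from localization theory [13].

*Lemma 2:* For distinct $i,j,l\in U$,
$$\ell_U(i,l)\le\ell_U(i,j)+\ell_U(j,l)+C.$$

*Proof:* Fix the observations on $U\setminus\{j\}$, and let $E'$ be the posterior expectation given them. Define linear forms in $z\in\mathbb R^{\mathcal A}$ by
$$Z(z)=E'z(X_j),\qquad M_{uv}(z)=E'[z(X_j);X_i=u,X_l=v],$$
$$\alpha_u(z)=E'[z(X_j);X_i=u],\qquad \beta_v(z)=E'[z(X_j);X_l=v].$$
With $w=f(y_j)$ and $q_{uv}=ZM_{uv}-\alpha_u\beta_v$, we have
$$c_U(i,l)=\max_{u,v}|q_{uv}(w)|/Z(w)^2 .$$

On the symmetric convex set $H=\{z:Z(z)=0,\ \|z\|_\infty\le1\}$, the form $q_{uv}$ equals $-\alpha_u\beta_v$. Let $S=\alpha_u(z)$ and $S'=\beta_v(z')$ be the maxima of the two families of forms, over all levels and all points of $H$. If $|\beta_v(z)|\ge S'/2$ or $|\alpha_u(z')|\ge S/2$, then $\|q_{uv}\|\ge SS'/2$. Otherwise, evaluation at $(z+z')/2$ gives $\|q_{uv}\|\ge SS'/16$.

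By (2) and Jensen's inequality, the mean of $-\log c_U(i,l)$ given $X$ and the fixed observations is therefore at most $C-\log S-\log S'$.

It remains to bound $S$ and $S'$ from below. Let $\pi_t$ be the posterior probability of $X_j=t$ given $y_U$. The vector $z_t(x)=\kappa w(x)(1\{x=t\}-\pi_t)$ lies in $H$, and
$$\alpha_u(z_t)=\kappa Z(w)\operatorname{Cov}\big(1\{X_i=u\},1\{X_j=t\}\mid y_U\big)$$
for all $u,t$. Hence $S\ge\kappa^2c_U(i,j)$ for every $y_j\in B$. Likewise $S'\ge\kappa^2c_U(j,l)$. Taking expectations finishes the proof. ∎

### III-C. From Correlations to the Denoiser

Let $m(\pi)=\sum_u u\pi_uf_u(y_0)/\sum_u\pi_uf_u(y_0)$ be the posterior mean under a possibly unnormalized prior $\pi$. Then
$$m(\pi)-m(\pi')=\frac{\sum_{u<v}(u-v)(\pi_u\pi'_v-\pi_v\pi'_u)f_u(y_0)f_v(y_0)}{\big(\sum_u\pi_uf_u(y_0)\big)\big(\sum_u\pi'_uf_u(y_0)\big)} . \tag{5}$$

*Lemma 3:* Let $0,l\in U$ with $l\ne0$.

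(a) If $y,y'\in B^U$ differ only at $l$, then $|g_U(y)-g_U(y')|\le C_1c_U(0,l)$, with $c_U$ evaluated at $y$. The constant $C_1$ depends only on $\mathcal A$ and $\kappa$.

(b) $\bar E\,c_U(0,l)\le C\,\bar E|g_U(Y)-g_U(Y^l)|$.

*Proof:* (a) Put $h(u)=f_u(y'_l)/f_u(y_l)\in[\kappa^2,\kappa^{-2}]$. Under the posterior at $y$, we have $g_U(y')-g_U(y)=\operatorname{Cov}(X_0,h(X_l))/Eh(X_l)$.

(b) Let $p$ be the matrix of the posterior law of $(X_0,X_l)$ given the observations on $U\setminus\{0,l\}$. Apply (5) with $\pi_u=\sum_sp_{us}f_s(y_l)$ and $\pi'_u=\sum_tp_{ut}f_t(y'_l)$. The denominator is at most $\kappa^{-4}$, and the numerator is
$$\sum_{u<v}\sum_{s,t}(u-v)(p_{us}p_{vt}-p_{vs}p_{ut})\,f_u(y_0)f_v(y_0)f_s(y_l)f_t(y'_l).$$
The functions in this sum are linearly independent on $B^3$, by A1 and A2. By equivalence of norms, every $2\times2$ minor of $p$ is at most $C\int_{B^3}|g_U(y)-g_U(y')|$ in absolute value.

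Each covariance in $c_U(0,l)$ is a sum of $2\times2$ minors of the full posterior law of $(X_0,X_l)$. These minors are at most $\kappa^{-8}$ times those of $p$. Since $(Y_0,Y_l,Y^l_l)$ has a conditional density bounded below on $B^3$, (b) follows. ∎

If $W_k\subset U$ and $l\in U\setminus W_k$, then $g_k(Y)=g_k(Y^l)$. Jensen's inequality and Lemma 3(b) therefore give
$$e^{-\ell_U(0,l)}\le C\,\bar E|g_U-g_k|. \tag{6}$$

*Lemma 4:* If $X$ is not i.i.d., then $D_\infty<D_0$.

*Proof:* Suppose $D_\infty=D_0$. Then $g_U=g_0$ for every finite $U\ni0$. By (5) and A2, the law of $X_0$ given $Y_{U\setminus\{0\}}$ equals its marginal law. The functions $\prod_if_{x_i}(y_i)$ are linearly independent, so $X_0$ is independent of $X_{U\setminus\{0\}}$. By stationarity, $X$ is i.i.d. ∎

## IV. ASYMPTOTIC LOWER BOUNDS

### IV-A. A Bound for Every Window

*Theorem 1:* Assume A1 and A2. There is $C_0$, depending only on $\mathcal A$ and the channel, such that every stationary non-i.i.d. law $\mu$ has a constant $K_\mu$ with
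$$\Gamma_k\ge\exp\big(-C_0|W_k|-K_\mu k\log k\big)\qquad\text{for all }k\ge2 .$$

*Proof:* Choose $B$ independently of $\mu$. By Lemma 4, some $g_m$ depends on a coordinate $r\ne0$, and by analyticity it does so on $B^{W_m}$. Lemmas 3(a) and 1 give $\ell_{W_m}(0,r)<\infty$.

Put $U_J=\bigcup_{0\le j<J}(W_m+jr)$ and $\lambda_J=\ell_{U_J}(0,Jr)$. Lemma 2, (4) and stationarity give
$$\lambda_{J+J'}\le\lambda_J+\lambda_{J'}+C(J+J')|W_m| .$$
Repeated halving yields $\lambda_J=O(J\log J)$.

Take $J=k+1$ and $U=W_k\cup U_J$. By (4), $\ell_U(0,Jr)\le C|W_k|+O(k\log k)$. The density of $Y_U$ under $\bar P$ is at most $e^{C|U|}$ times its density under $P$. So (1) gives $\bar E|g_U-g_k|\le(e^{C|U|}\Gamma_k)^{1/2}$. Now apply (6), noting that $|U|\le|W_k|+O(k)$. ∎

### IV-B. The Sharp Exponent

*Theorem 2:* Assume A1 and A2, and let $X$ be stationary and not i.i.d.

(a) If $d\ge2$, then
$$\limsup_{k\to\infty}\frac{\log\Gamma_k}{|W_k|}\ge-\zeta .$$

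(b) If $d=1$, then $\limsup_{k\to\infty}k^{-1}\log\Gamma_k>-\infty$.

The obstacle is that distant observations may erase a local correlation. For a constant image of unknown level, they erase all of them. We show that this cannot happen if $\Gamma_k$ decays faster than the Chernoff rate. The tool is a noisy image that changes gradually from one realization of $X$ into an independent one.

*Proof:* If either statement fails, there is $\eta>0$ such that
$$\Gamma_j\le e^{-(\zeta+4\eta)|W_j|}\quad\text{for all large }j. \tag{7}$$
Put $\sigma_k=\sum_{j\ge k}e^{-\eta|W_j|}$.

*Step 1: choice of $B$.* We have $\int_{I\setminus B}f_u^{1-t}f_v^t\le\max_s\int_{I\setminus B}f_s$. So every sufficiently large $B$ satisfies
$$\int_Bf_u^{1-t}f_v^t\ge e^{-\zeta-\eta}\quad\text{for all }u,v\text{ and }t\in[0,1]. \tag{8}$$
Taking $t=0$ shows that the density of $Y_U$ under $\bar P$ is at most $e^{(\zeta+\eta)|U|}$ times its density under $P$. By (1) and (7),
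$$\bar E|g_{j+1}-g_j|\le\big(e^{(\zeta+\eta)|W_{j+1}|}\Gamma_j\big)^{1/2}\le e^{-\eta|W_j|} \tag{9}$$
for $j\ge j_0$, where $j_0$ does not depend on $B$. Thus $g_j$ has a limit $\bar g$ in $L^1(\bar P)$, and $\bar E|\bar g-g_k|\le\sigma_k$ for $k\ge j_0$.

By Lemma 4, the $L^1(P)$ distance $\delta_0$ from $g_\infty$ to the functions of $Y_0$ is positive. Choose $k_0\ge j_0$ with $\sigma_{k_0}\le\delta_0/4$ and $E|g_{k_0}-g_\infty|\le\delta_0/4$. Then fix $B$ so large that (8) holds and the laws of $Y_{W_{k_0}}$ under $P$ and $\bar P$ are within $\delta_0/(4(b-a))$ in total variation. It follows that
$$\bar E|\bar g-\varphi(Y_0)|\ge\delta_0/4\quad\text{for every }[a,b]\text{-valued }\varphi. \tag{10}$$

*Step 2: joining two independent images.* Choose $\varepsilon\in(0,1)$ with
$$(1+\varepsilon)^d\big(\zeta+\eta+2^{d+2}\varepsilon\log(1/\kappa)\big)\le\zeta+2\eta,$$
and let $L=\lceil e^{1/\varepsilon}\rceil$. For $k\ge1$, put
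$$t(s)=\min\{1,\varepsilon\log^+(s/k)\},\qquad t_i=t(|i|).$$
Under the law $Q_k$, draw $X$ and $X'$ independently from $\mu$. Then draw the $Y_i$ independently, with densities on $B$ proportional to $f_{X_i}^{1-t_i}f_{X'_i}^{t_i}$.

We have $t_i=0$ on $W_k$ and $t_i=1$ outside $W_{Lk}$. So the observations on $W_k$ and those outside $W_{Lk}$ are independent, and each part has its $\bar P$ law. Conditioning on $X'$ also shows that, for fixed $k$, the law of $Y$ under $Q_k$ has a bounded density with respect to its law under $\bar P$.

Call $U$ *$N$-regular* if $W_N\subset U\subset W_M$, where $M=\lfloor(1+\varepsilon)N\rfloor$. We claim that for all large $k$, all $N\ge k$ and all $N$-regular $U$,
$$E_{Q_k}|g_U-g_k|\le\sigma_k . \tag{11}$$

To see this, put $\tau=t(M)$. Then
$$\sum_{i\in U}|t_i-\tau|\le\varepsilon\sum_{i\in W_M}\log\frac{M}{\max(|i|,1)}\le\varepsilon\int_1^M(3s)^d\,\frac{ds}{s}\le2^d\varepsilon|W_M| .$$
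Replacing $t_i$ by $\tau$ changes the conditional density of $Y_i$ by a factor of at most $\kappa^{-4|t_i-\tau|}$. Write $p_x=\prod_{i\in U}f_{x_i}(y_i)$. By (8) and the choice of $\varepsilon$, the density of $Y_U$ given $(X,X')$ is at most
$$e^{(\zeta+2\eta)|W_N|}p_X^{1-\tau}p_{X'}^{\tau}\le e^{(\zeta+2\eta)|W_N|}\big((1-\tau)p_X+\tau p_{X'}\big).$$
The average of the last bracket over $(X,X')$ is the density of $Y_U$ under $P$. Hence (1) and (7) give
$$E_{Q_k}|g_U-g_N|\le e^{-\eta|W_N|}.$$
For $j\ge1/\varepsilon$ the set $W_{j+1}$ is $j$-regular, so the same estimate applies to $g_{j+1}-g_j$ for $k\le j<N$. Summing proves (11).

*Step 3: some neighbor keeps its influence.* Suppose that $\bar g(Y)=\bar g(Y^r)$ holds $\bar P$-a.s. for every $r\ne0$. Let $V=W_{Lk}\setminus\{0\}$. The $\bar P$ law of $Y$ is equivalent to the product of Lebesgue measure on $B^V$ and the law of the remaining coordinates. Averaging over the coordinates of $V$ one at a time shows that $\bar g$ is a.s. a function of $Y_0$ and the observations outside $W_{Lk}$.

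The same is true under $Q_k$. By the bounded density noted in Step 2, we may let $N\to\infty$ in (11) and obtain $E_{Q_k}|\bar g-g_k|\le\sigma_k$. Under $Q_k$, the observations outside $W_{Lk}$ are independent of $Y_{W_k}$. Fixing them at a suitable value gives a function $\varphi$ with $\bar E|\varphi(Y_0)-g_k|\le\sigma_k$. Then $\bar E|\varphi(Y_0)-\bar g|\le2\sigma_k$, which contradicts (10) for large $k$.

Since $g_k\to\bar g$ in $L^1(\bar P)$, there are therefore $r\ne0$ and $\delta>0$ such that
$$\bar P\big(|g_k(Y)-g_k(Y^r)|>3\delta\big)\ge\delta\quad\text{for all large }k. \tag{12}$$

*Step 4: a uniform bound on $\ell_U(0,r)$.* Fix $k_1\ge|r|$ such that (11), (12) and $\sigma_k<\delta^2$ hold for all $k\ge k_1$. Let $U$ be $N$-regular with $N\ge k_1$, and put $V_k=U\cap W_{Lk}$. Let $F_k$ be the event that no choice of observations in $B^{V_k}$ makes $c_U(0,r)\ge\delta/C_1$. This event depends only on the observations outside $W_{Lk}$.

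For $k_1\le k\le N$, work under $Q_k$ and redraw $Y_r$ given $X$. The event in (12) still has probability at least $\delta$, and it is independent of $F_k$. When both occur, Lemma 3(a) gives $|g_U(Y)-g_U(Y^r)|<\delta$, so
$$|g_U-g_k|(Y)+|g_U-g_k|(Y^r)>2\delta .$$
Markov's inequality and (11) yield
$$\bar P(F_k)=Q_k(F_k)\le\sigma_k/\delta^2<1 .$$
For $k\ge N$ we have $V_k=U$, so $F_k=F_N$ is either empty or certain. It is therefore empty, and the bound on $\bar P(F_k)$ holds for all $k\ge k_1$.

Off $F_k$, condition on $X$ and the observations outside $V_k$. Apply (3) and Markov's inequality, using $|V_k|\le L^d|W_k|$. For a constant $K$ independent of $k$ and $U$, this gives
$$\bar P\big(-\log c_U(0,r)>K|W_k|\big)\le\sigma_k/\delta^2+e^{-|W_k|},\qquad k\ge k_1 .$$
Summing these tails shows that $\ell_U(0,r)\le K'$, with one finite $K'$ for all such $U$.

*Step 5: chaining.* Fix $J\ge2$. For large $N$, all the sets $W_N-jr$, $0\le j<J$, are $(N-J|r|)$-regular. Stationarity and Step 4 give $\ell_{W_N}(jr,(j+1)r)\le K'$. Lemma 2 then gives $\ell_{W_N}(0,Jr)\le(K'+C)J$. By (6) and the first inequality in (9),
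$$e^{-(K'+C)J}\le C\,\bar E|g_N-g_{J-1}|\le C\sum_{j\ge J-1}\big(e^{(\zeta+\eta)|W_{j+1}|}\Gamma_j\big)^{1/2}.$$
If $d\ge2$, the right side is at most $C\sigma_{J-1}$ for large $J$, which decays faster than any exponential in $J$. If $d=1$ and (b) fails, the right side again decays faster than any exponential. Both cases are contradictions. ∎

### IV-C. Individual Images

For a rule $g$ of order $k$ and $x\in\mathcal A^{\mathbb Z^d}$, let
$$R_n(g,x)=\frac1{|W_n|}\sum_{i\in W_n}E\big(x_i-g(Y_{i+W_k})\big)^2,$$
where the expectation is over the noise only.

*Theorem 3:* Assume A1 and A2. Let $g$ be a rule of order $k$ that is not a.e. a function of $y_0$ alone. There are a rule $g'$ of order $2k$, a margin $\delta>0$ and an $n_0$ such that
$$R_n(g',x)\le R_n(g,x)-\delta\quad\text{for all }n\ge n_0\text{ and all }x\in\mathcal A^{\mathbb Z^d}.$$

*Proof:* Let $R(g,\mu)=E(X_0-g)^2$. The continuous function $R(g,\mu)-D_{2k}(\mu)$ attains its minimum $2\delta\ge0$ over stationary laws at some $\mu^*$.

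Suppose $\delta=0$. Then under $\mu^*$ we have $g_{2k}=g$ a.e. Among the coordinates on which $g_{2k}$ depends, choose $r$ of largest norm, so that $r\in W_k\setminus\{0\}$. Let $U=W_k\cup(W_k+r)$. Both $U$ and $U-r$ lie between $W_k$ and $W_{2k}$, so $g_U=g_{U-r}=g_{2k}$.

By analyticity and Lemmas 3(a) and 1, both $\ell_U(0,r)$ and $\ell_U(r,2r)=\ell_{U-r}(0,r)$ are finite. By Lemmas 2 and 3(b), $g_U$ then depends on $y_{2r}$. This contradicts the choice of $r$, so $\delta>0$.

The rest is the classical least favorable prior argument. Let $g'$ be the Bayes rule of order $2k$ for $\mu^*$. For stationary $\mu$, let $g^t$ be the one for $\mu_t=(1-t)\mu^*+t\mu$. Since $D_{2k}(\mu_t)\ge(1-t)D_{2k}(\mu^*)+tR(g^t,\mu)$,
$$2\delta\le R(g,\mu_t)-D_{2k}(\mu_t)\le2(1-t)\delta+t\big(R(g,\mu)-R(g^t,\mu)\big).$$
As $t\downarrow0$, $g^t\to g'$ pointwise. Hence $R(g,\mu)-R(g',\mu)\ge2\delta$ for every stationary $\mu$. For any sequence of images, every limit point of their empirical laws over $W_n$, $n\to\infty$, is stationary. The theorem follows by compactness. ∎

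## V. APPLICATION TO GAUSSIAN AND RAYLEIGH NOISE

With two levels and $f_u\ne f_v$, A1 implies A2, because $f_u/f_v$ takes infinitely many values. The theorems thus cover all non-i.i.d. stationary two-level images in such noise.

Now consider an exponential family
$$f_x(y)=h(y)\,e^{\theta(x)T(y)-\psi(x)} \tag{13}$$
satisfying A1, with $\theta$ strictly monotone and $T$ nonconstant. Here A2 holds exactly when the sums $\theta(u)+\theta(v)$, $u\le v$, are distinct.

*Additive Gaussian noise* of variance $\sigma^2$ has $\theta(x)\propto x$. Thus A2 holds for almost every choice of levels, and
$$\zeta=(\max\mathcal A-\min\mathcal A)^2/(8\sigma^2).$$

*Rayleigh noise* with scale proportional to $x>0$ has $\theta(x)\propto x^{-2}$. On a grid $\{a+i\Delta:0\le i\le N\}$ as in [1], the sums are proportional to $(s+i)^{-2}+(s+j)^{-2}$, where $s=a/\Delta$. These are distinct rational functions of $s$. So for each $N$, A2 holds for all but finitely many values of $a/\Delta$. With $\rho=(\max\mathcal A/\min\mathcal A)^2$ and $\omega=(\log\rho)/(\rho-1)$,
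$$\zeta=\omega-1-\log\omega .$$

*Multiplicative Gaussian noise*, $Y\sim N(x,\sigma^2x^2)$, satisfies A2 for every finite set of positive levels. Indeed, $f_uf_v$ is a multiple of the exponential of a quadratic without constant term. Its coefficients determine $u^{-1}+v^{-1}$ and $u^{-2}+v^{-2}$, and hence $\{u,v\}$. Exponentials of distinct such polynomials are linearly independent.

## VI. TIGHTNESS RESULTS

*The constant $\zeta$ is attained.* Let $u,v$ attain the maximum defining $\zeta$. Let $X\equiv u$ or $X\equiv v$ with equal probability, and let $p,q$ be the two product densities on $W_k$. Then
$$D_k=\frac{(u-v)^2}{2}\int\frac{pq}{p+q},$$
which is within constant factors of $\int\min(p,q)$. Chernoff's theorem [14] states that $|W_k|^{-1}\log\int\min(p,q)\to-\zeta$. So $D_\infty=0$, and with Theorem 2 we obtain, under A1 and A2,
$$\min_{\mu\ \text{stationary, not i.i.d.}}\ \limsup_{k\to\infty}\frac{\log\Gamma_k}{|W_k|}=-\zeta\qquad(d\ge2).$$

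*No uniform exponent exists in one dimension.* Let $X$ be a stationary symmetric two-level Markov chain with flip probability $(1-\rho)/2$, where $0<\rho<1$. We use the standard forgetting argument.

Condition on $Y_{W_k}$ and on one of $X_{-k},X_k$. The transition matrices leading from the other endpoint to the origin are row and column rescalings of the original matrix. They keep its cross-ratio $((1+\rho)/(1-\rho))^2$, so their rows differ by at most $\rho$ in total variation. Changing either endpoint therefore changes $E[X_0\mid Y_{W_k},X_{-k},X_k]$ by at most $(b-a)\rho^k$.

Both $g_k$ and $g_\infty$ are averages of the four resulting values, so $\Gamma_k\le4(b-a)^2\rho^{2k}$. Since $\rho$ may be arbitrarily small, Theorem 2(b) cannot be made uniform in the signal.

*A2 cannot be dropped.* Suppose A2 fails for the family (13). Then there are $\alpha,\beta\ne0$ and levels $\xi(v,v')\in\mathcal A$ with
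$$\theta(\xi(v,v'))=\theta_0+\alpha v+\beta v',\qquad v,v'\in\{0,1\}.$$
Let $M(v,v')=e^{\psi(\xi(v,v'))}$, with left and right Perron vectors $e'$ and $e$. Take the stationary binary chain $V$ whose law on $[-n-1,n]$ is proportional to
$$e'(v_{-n-1})\prod_{|i|\le n}M(v_{i-1},v_i)\;e(v_n),$$
and set $X_i=\xi(V_{i-1},V_i)$.

Multiplying by the likelihood cancels every factor $M$. As in an exponential-family harmonium [15], the $V_i$ are then independent given $Y_{W_n}$. For $n\ge1$ and $i\in\{-1,0\}$, the log-odds of $V_i$ are $\beta T(y_i)+\alpha T(y_{i+1})$. Hence $g_n=g_1$ for all $n\ge1$.

Also, $\xi(v,1)-\xi(v,0)$ has the same nonzero sign for both $v$, so $g_1$ depends on $y_1$. Thus
$$D_0>D_1=D_\infty .$$
Independent copies along parallel lines give the same example in every dimension, and the conclusions of all three theorems fail for it. In Gaussian noise, three equally spaced levels suffice. In Gaussian or Rayleigh noise, every interval of amplitudes contains levels violating A2. The lower bounds therefore cannot extend to all continuous-amplitude signals.

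## VII. CONCLUSION

Under squared error and conditions A1 and A2, no finite window is optimal for a stationary finite-level image unless its pixels are independent. Among all other such images, constant ones attain the fastest exponential convergence of the sliding-window benchmark, at the Chernoff information per pixel. The sharp constant is proved for infinitely many window sizes, while Theorem 1 covers every size with an unspecified constant. Whether the limit superior in Theorem 2 can be replaced by a limit inferior remains open.

## VIII. REFERENCES

[1] K. Sivaramakrishnan and T. Weissman, "Universal denoising of continuous amplitude signals with applications to images," *Proc. IEEE ICIP*, 2006.

[2] K. Sivaramakrishnan and T. Weissman, "Universal denoising of discrete-time continuous-amplitude signals," *IEEE Trans. Inf. Theory*, vol. 54, 2008. arXiv:0807.3396.

[3] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. Weinberger, "Universal discrete denoising: known channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

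[4] A. Dembo and T. Weissman, "Universal denoising for the finite-input general-output channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[5] K. Viswanathan and E. Ordentlich, "Lower limits of discrete universal denoising," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] J. Lember, "On approximation of smoothing probabilities for hidden Markov models," arXiv:0910.4636, 2009.

[7] R. Atar and O. Zeitouni, "Lyapunov exponents for finite state nonlinear filtering," *SIAM J. Control Optim.*, vol. 35, 1997.

[8] P. Spreij, "On the Markov property of a finite hidden Markov chain," *Statist. Probab. Lett.*, vol. 52, 2001.

[9] A. Levin, B. Nadler, F. Durand and W. T. Freeman, "Patch complexity, finite pixel correlations and optimal denoising," *Proc. ECCV*, 2012.

[10] F. Hu, G. Liu, Y. F. Zhang and X. Gao, "Local diffusion models and phases of data distributions," arXiv:2508.06614, 2025.

[11] A. Carbery, M. Christ and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, 1999.

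[12] R. B. Griffiths, "Correlations in Ising ferromagnets. I," *J. Math. Phys.*, vol. 8, 1967.

[13] M. Aizenman and S. Molchanov, "Localization at large disorder and at extreme energies: an elementary derivation," *Comm. Math. Phys.*, vol. 157, 1993.

[14] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, 1952.

[15] M. Welling, M. Rosen-Zvi and G. Hinton, "Exponential family harmoniums with an application to information retrieval," *Proc. NIPS*, 2004.
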